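# Adapting to site-specific error laws with four observations per site in Byzantine-robust composite quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a regression slope of fixed dimension $p$ shared by $m$ sites. Each site has its own unknown intercept and error law, and up to $b$ sites are Byzantine. Covariates are bounded, nondegenerate and independent of the errors. We construct a composite quantile procedure that weights quantile levels by reciprocal residual spacings. It needs four observations per site, and each site sends $p+1$ numbers per round. Its error is bounded in terms of the realized spacings, with no assumption on the error laws. For log-concave errors, each site contributes an explicit truncated Fisher information. The resulting rate matches, up to constants, that of an oracle who knows every error shape and knows every scale within a factor of two. The match requires that the information is not concentrated on a few sites, where "few" means a constant times the sum of $b$ and a doubly logarithmic term. Four is the smallest possible site size: with three observations per site, no estimator attains the oracle rate, even for Gaussian errors and $b=0$.

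## 1 Introduction

Composite quantile regression (CQR) was introduced to gain efficiency when the error law is unknown (Zou and Yuan, 2008). When all observations share one regular law, that law can be learned well enough to reach the Fisher information bound (Stone, 1975; Bickel, 1982). Related gains come from weighting quantile levels (Zhao and Xiao, 2014) and from choosing a convex loss or rank score (Feng et al., 2024; Tu et al., 2026). For irregular laws, Kao et al. (2024) and Compton and Valiant (2025) obtain location rates that adapt to the shape up to logarithmic factors.

Distributed data change the problem. Wu and Shi (2026) study CQR with a common slope, site-specific intercepts and error laws, and Byzantine workers. They calibrate each local score by an inverse profile Hessian and take a trimmed mean. For $m$ sites of size $n$, their conditional bound has order $(mn)^{-1/2}+b/(m\sqrt n)$, up to logarithms and an offset. Their quantile levels are fixed, and their error densities obey bounds common to all sites. They observe that calibration leaves the message variances unequal. This raises the question studied here: how much can be gained from precise sites and favorable error shapes, when each site is too small to estimate its own law and may lie about its precision?

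Existing results cover parts of this question. For Gaussian groups with a common mean and unknown variances, useful weights exist once each group has three observations (Bartlett, 1936; Neyman and Scott, 1948). Bickel and Klaassen (1986) and van der Vaart (1996) give asymptotic efficiency results for particular models with finite-dimensional incidental parameters. Compton and Valiant (2024) treat one observation per unknown variance, and Compton and Schramm (2026) study adaptive and heteroskedastic regression. Khan and Tamer (2026) obtain root-$m$ estimation in short panels with stationary errors. Chen et al. (2023) allow Byzantine batches of unequal sizes with a known common sub-Gaussian scale. To our knowledge, no earlier result adapts to an unknown shape and scale at every site with bounded site sizes.

We answer the question up to constants, for fixed dimension and errors independent of bounded covariates. For a log-concave density $f$ with distribution function $F$, put

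$$
\mathcal I_n(f)=n\int_{1/n}^{1-1/n}\frac{f(F^{-1}(u))^2}{u^2(1-u)^2}\,du. \tag{1}
$$

Without Byzantine sites, the optimal error is $\{\sum_k\mathcal I_{n_k}(f_k)\}^{-1/2}$, provided that every $n_k\ge4$ and a few small sites do not hold most of the information. Theorem 2 attains this rate with no knowledge of the $f_k$ and no logarithmic loss. Theorem 3 shows that it cannot be improved even if each $f_k$ is known up to location and a bounded scale factor. Both theorems also cover Byzantine sites. For example, suppose the errors are uniform with unknown endpoints and comparable widths, and a small fraction of the sites is Byzantine. For large $m$, the optimal rate is then $1/(n\sqrt m)+b/(mn)$, a factor $\sqrt n$ below the fixed-level rate.

The main tool is a score whose divergence dominates its squared norm at every residual vector (Lemma 1). This is a Hardy-type inequality for quantile spacings, in the spirit of the divergence calculations of Stein (1981). Because it holds pointwise, we can condition on all errors and never estimate a density.

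Section 2 gives the model and shows that three observations are not enough. Section 3 defines the procedure, Section 4 states the guarantees, and Section 5 discusses their limits. The appendices contain the remaining proofs.

## 2 Model, benchmark, and a sample-size boundary

### 2.1 Heterogeneous common-slope model

An honest site $k\in\mathcal H\subseteq\{1,\dots,m\}$ observes

$$
Y_{ki}=x_{ki}^{\mathsf T}\beta^*+\varepsilon_{ki},\qquad i=1,\dots,n_k.
$$

The site intercept is part of $\varepsilon_{ki}$. This is the location model that Wu and Shi (2026) give as their basic example. The set $\mathcal H$ is fixed and unknown, and at most $b$ sites lie outside it. Those sites may see all data and send arbitrary messages.

**Assumption 1 (Design).** We have $\|\beta^*\|\le B$ and $n_k\ge4$. The covariates are mutually independent, identically distributed within each site, and independent of the array of all errors. They satisfy $\|x_{ki}\|\le M$ and $\Sigma_k=\operatorname{Cov}(x_{ki})\succeq M^{-1}I_p$. The numbers $B$, $M$ and $b$ are known.

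**Assumption 2 (Log-concave errors).** The errors are independent. Those at site $k$ have a log-concave density $f_k$.

The locations, scales and shapes of the $f_k$ are unrestricted, and symmetry is not required. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and positive constants $c,C,C_1,\dots$ depend only on $p$ and $M$.

### 2.2 The information in a small site

Assign a pair $(n_k,f_k)$ to every site, honest or not. Put $\mathcal I_k=\mathcal I_{n_k}(f_k)$ and $\mathcal I=\sum_k\mathcal I_k$. For errors of scale $\sigma$, (1) has the following orders.

| Error law | Order of $\sigma^2\mathcal I_n$ |
|---|---|
| Gaussian, logistic, Laplace | $n$ |
| Gamma with shape $2$ | $n\log n$ |
| Gamma with shape $\nu\in(1,2)$ | $n^{2/\nu}$ |
| Uniform, exponential | $n^2$ |

Order the informations as $\mathcal I_{(1)}\ge\dots\ge\mathcal I_{(m)}$, with $\mathcal I_{(k)}=0$ for $k>m$. Define

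$$
\mathcal A_b(K)=\frac1b\sum_{K<k\le K+b^2}\mathcal I_{(k)}^{1/2}+\Big(\sum_{k>K+b^2}\mathcal I_{(k)}\Big)^{1/2}, \tag{2}
$$

where the first term is omitted if $b=0$. This quantity discards the $K$ best sites, gives equal votes to the next $b^2$, and pools the rest efficiently. The same two-term functional governs the tails of Rademacher sums (Montgomery-Smith, 1990).

### 2.3 Why three observations are not enough

Let $\mathsf h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. It is subadditive over independent sites, and total variation is at most $\mathsf h$.

Suppose the error vector of a site has a smooth density $q$. For any shift $y$,

$$
\int\big\{\sqrt{q(e)}-\sqrt{q(e-y)}\big\}^2de\le\tfrac14\int\frac{(y^{\mathsf T}\nabla q)^2}{q}.
$$

Take $y=(x_i^{\mathsf T}v)_i$, so that $\mathbb E yy^{\mathsf T}\preceq M^2\|v\|^2(I+\mathbf 1\mathbf 1^{\mathsf T})$. The laws of the site's data under two slopes that differ by $v$ then satisfy

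$$
\mathsf h^2\le M^2\|v\|^2\mathcal J(q),\qquad \mathcal J(q)=\int\frac{\|\nabla q\|^2+(\mathbf 1^{\mathsf T}\nabla q)^2}{q}. \tag{3}
$$

**Proposition 1 (Sample-size boundary).** Let $b=0$ and $B\ge1$, let $m$ be sufficiently large, and fix covariate laws as in Assumption 1. Suppose each site has at most three observations. For every estimator there are a slope and Gaussian error laws with variances $\sigma_k^2\in[m^{-1/2},1]$ such that $\sum_k\sigma_k^{-2}\ge cm\log m$ and

$$
\mathbb P\{\|\widehat\beta-\beta^*\|\ge c(m\log\log m)^{-1/2}\}\ge1/3.
$$

With known variances, weighted least squares has error $O_P\{(m\log m)^{-1/2}\}$ on these configurations. By Theorem 2, four observations per site give this rate without knowing them.

*Proof.* It suffices to treat three observations. Put $\Omega=\sqrt m$. Independently at each site, draw $\omega=\sigma^{-2}$ with density proportional to $\omega^{-2}$ on $[1,\Omega]$. Then draw the intercept from $N(0,1-\sigma^2/3)$.

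The average of the three errors is standard normal and independent of their two orthonormal contrasts $y$. The density of $y$ is a constant of order one times

$$
q_0(\rho)=\int_1^\Omega\omega^{-1}e^{-\omega\rho}\,d\omega,\qquad \rho=\|y\|^2/2.
$$

We have $|q_0'(\rho)|\le\min(\Omega,e^{-\rho}/\rho)$. Also $q_0(\rho)\ge e^{-1}\log\min(\Omega,1/\rho)$ for $\rho\le1/2$, and $q_0(\rho)\ge e^{-\rho-1}/(3\rho)$ for $\rho\ge1/2$. Hence

$$
\mathcal J\le C+C\int_0^\infty\frac{\rho\,q_0'(\rho)^2}{q_0(\rho)}\,d\rho\le C\log\log m.
$$

By (3), two slopes at distance $2c(m\log\log m)^{-1/2}$ give mixtures within total variation $0.1$. Under one of them, the stated error has probability at least $0.45$.

Finally, $\mathbb E\omega\asymp\log m$ and $\mathbb E\omega^2\le C\sqrt m$. Thus $\sum_k\omega_k\ge cm\log m$ with probability tending to one. Averaging over the prior gives a fixed configuration with both properties. $\square$

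## 3 Spacing-weighted robust CQR

### 3.1 Smoothed intercepts and quantile windows

Let $\Lambda(t)=1/(1+e^{-t})$, and let $z\in\mathbb R^N$, $N\ge4$, be a vector of residuals divided by a bandwidth. For $0<a<N$, define $t_a(z)$ by

$$
\sum_{i=1}^N\Lambda(t_a-z_i)=a.
$$

This is the fitted intercept at quantile level $a/N$ for the logistic-smoothed check loss (He et al., 2023; Wu and Shi, 2026).

The *levels* are $\ell=1$ and all powers of two with $8\ell\le N$. The *lower window* of level $\ell$ has endpoints $t_-=t_{\ell/4}$ and $t_+=t_{15\ell/4}$. Its width, score and raw spacing are

$$
s_w=t_+-t_-,\qquad
\psi_i^w=-\frac1{s_w^2}\int_{t_-}^{t_+}\Lambda(t-z_i)\,dt,\qquad
D_w=z_{(4\ell)}-z_{(\lceil\ell/8\rceil)}.
$$

Here $z_{(j)}$ is the $j$th smallest coordinate. The *upper window* of level $\ell$ applies the same definitions to $-z$ and reverses the sign of the score. Write $\ell_w$ for the level of window $w$, and sum over all windows:

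$$
\psi(z)=\sum_w\psi^w(z),\qquad H(z)=\sum_w\frac{\ell_w}{s_w^2}.
$$

Thus $\psi$ is a composite of smoothed quantile scores in which narrow windows receive large weights.

### 3.2 A pointwise divergence inequality

The server will limit the influence of sites that report a large $H$. For $\lambda\in(0,\infty)$, set

$$
g_\lambda(H)=\frac{\lambda}{\lambda+\sqrt H+H},\qquad \Psi_\lambda(H)=\min\{H,\lambda\sqrt H,\lambda\}.
$$

Set also $g_\infty=1$ and $\Psi_\infty(H)=H$. Then $\Psi_\lambda(H)/3\le g_\lambda(H)H\le\Psi_\lambda(H)$.

**Lemma 1 (Divergence inequality).** Put $g=g_\lambda(H(z))$ and $\phi=g\psi$. For every $N\ge4$, $z\in\mathbb R^N$ and $\lambda\in(0,\infty]$,

$$
\|\phi\|^2\le Cg^2H,\qquad \tfrac12gH\le\sum_{i=1}^N\partial_i\phi_i\le CgH.
$$

Moreover, $s_w\le D_w+8$ for every window.

The proof is in Appendix A. A window of level $\ell$ contributes at least $(7\ell/2-3)/s_w^2$ to the divergence of $\psi$. The loss of $3$ is the cost of fitting the window to the same data. The contribution stays positive at $\ell=1$, where four observations suffice. Reweighting by $g$ adds a further term to the divergence, and that term is nonnegative.

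### 3.3 Messages and robust aggregation

If $n_k<8$, site $k$ uses its first $N_k=4$ observations, and every $x_{ki}'$ denotes the average of their covariates. If $n_k\ge8$, it uses its first $N_k=\lfloor n_k/2\rfloor$ observations and sets $x_{ki}'=x_{k,N_k+i}$. In both cases $N_k\ge n_k/3$.

The constants $\epsilon,\tau,C_0,\eta$ and $\varrho\in(0,1)$ below depend only on $p$ and $M$. They are chosen in Appendix B.

**Algorithm 1 (Spacing-weighted robust CQR).** Start at $\theta_0=0$. For $t=0,1,\dots$, put $R_t=B\varrho^t$ and $h_t=MR_t/\epsilon$.

1. Honest site $k$ forms $z_i=(Y_{ki}-x_{ki}^{\mathsf T}\theta_t)/h_t$ for $i\le N_k$. It sends
$$
\widehat S_k=\sum_{i\le N_k}(x_{ki}-x_{ki}')\psi_i(z),\qquad \widehat H_k=H(z).
$$
Byzantine sites send any elements of $\mathbb R^p\times[0,\infty)$.
2. Put $\widehat G_\lambda=\sum_{k=1}^m g_\lambda(\widehat H_k)\widehat H_k$. If $b=0$, take $\lambda=\infty$. Otherwise take the largest $\lambda\in\{2^i/b:i\ge0\}$ with $\widehat G_\lambda\ge C_0\lambda b$. If there is none, set $\theta_{t+1}=\theta_t$ and go to the next round.
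3. Let $\chi$ be the projection onto the ball of radius $\tau\lambda$. Compute
$$
\frac{\eta h_t}{\widehat G_\lambda}\sum_{k=1}^m\chi\{g_\lambda(\widehat H_k)\widehat S_k\}.
$$
Project this vector onto the ball of radius $R_t$ and add it to $\theta_t$ to obtain $\theta_{t+1}$.

In each round a site solves $O(\log n_k)$ monotone scalar equations. No local slope is fitted, so $n_k$ may be smaller than $p$. Capping self-reported precision is an idea also used by Chen et al. (2023).

## 4 Nonasymptotic analysis

Let $D_{kw}$ be the raw spacings of the true errors $(\varepsilon_{k1},\dots,\varepsilon_{kN_k})$. The realized information of site $k$ at resolution $r$ is

$$
V_k(r)=\sum_w\ell_w\min\{1,r^2/D_{kw}^2\}.
$$

We read $r^2/0$ and $u/0$ as $\infty$.

**Lemma 2 (One round).** Under Assumption 1, the tuning constants and a constant $C_2$ can be chosen so that the following holds. Condition on the errors, and suppose that $u\ge1$ satisfies

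$$
\sum_{k\in\mathcal H}\Psi_{u/b}\{V_k(R_t)\}\ge C_2u.
$$

Then, with conditional probability at least $1-Ce^{-cu}$, the implication

$$
\|\theta_t-\beta^*\|\le R_t\quad\Longrightarrow\quad\|\theta_{t+1}-\beta^*\|\le R_{t+1}
$$

holds simultaneously for all $\theta_t$ and all Byzantine messages.

The proof is in Appendix B. Define

$$
\mathcal E(r)=\sup\Big\{u>0:\sum_{k\in\mathcal H}\Psi_{u/b}\{V_k(r)\}\ge C_2u\Big\},\qquad \sup\emptyset=0.
$$

This function is nondecreasing. For $b=0$ it equals $\sum_kV_k(r)/C_2$.

**Theorem 1 (Arbitrary errors).** Under Assumption 1, let $0<r\le B$ and condition on the errors. With probability at least

$$
1-C\sum_{0\le j\le\log_2(B/r)}\exp\{-c\,\mathcal E(2^jr)\},
$$

every iterate with $R_t\le r$ satisfies $\|\theta_t-\beta^*\|\le Cr$.

*Proof.* The ratio $\Psi_{u/b}/u$ is nonincreasing in $u$. Hence every positive $u<\mathcal E(r)$ satisfies the inequality that defines $\mathcal E(r)$. If some $\mathcal E(2^jr)$ in the sum is below $2$, the claim is trivial for large $C$.

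Otherwise, each interval $[2^jr,2^{j+1}r)$ contains at most $C$ of the radii $R_t$. Apply Lemma 2 to those rounds with $u=\mathcal E(2^jr)/2$. By a union bound and induction, the first iterate with $R_t\le r$ has error at most $r$. All later steps have total length at most $r/(1-\varrho)$. $\square$

Running the algorithm for too long therefore costs only a constant factor, and no estimate of the attainable accuracy is needed.

**Theorem 2 (Adaptation to log-concave laws).** Suppose Assumptions 1 and 2 hold. For $0<\delta\le1/2$, put

$$
L=\log\{\delta^{-1}\log(e+B\sqrt{\mathcal I})\},\qquad K=\lceil C_1(b+L)\rceil.
$$

With probability at least $1-\delta$, every iterate with $t\ge C\log(e+B\sqrt{\mathcal I})$ satisfies

$$
\|\theta_t-\beta^*\|\le\frac{C\delta^{-2}}{\mathcal A_b(K)}.
$$

If $b=0$ and $\min_kn_k\ge C_1L$, the same bound holds with $K=0$.

**Theorem 3 (Oracle lower bound).** Fix site sizes and covariate laws as in Assumption 1, and fix any log-concave densities $f_1,\dots,f_m$. Put

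$$
r=c\min\{B,\ 1/\mathcal A_b(\lfloor b/2\rfloor)\}.
$$

Consider any estimator, which may know these objects and may ask each site for all its data. There are a slope with $\|\beta^*\|\le r$, shifts $a_k$, factors $\sigma_k\in[1,2]$, and an attack by at most $b$ sites with the following property. When the errors are $\varepsilon_{ki}=a_k+\sigma_k\xi_{ki}$ with independent $\xi_{ki}\sim f_k$,

$$
\mathbb P\{\|\widehat\beta-\beta^*\|\ge r/2\}\ge1/3.
$$

Theorems 2 and 3 are proved in Appendices C and D. The perturbations in Theorem 3 change each $\mathcal I_k$ by a factor of at most four. The two bounds therefore concern the same configuration, not just the same class of laws.

**Corollary 1 (Optimal rates).** Suppose Assumptions 1 and 2 hold, fix $\delta\le1/4$, and suppose that $B$ is at least the rate displayed below. Algorithm 1 is optimal up to constants, in the sense of Theorem 3, in each of the following cases.

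(i) Suppose $b=0$, and either $\min_kn_k\ge C_1L$ or the $K$ most informative sites hold at most half of $\mathcal I$. The rate is $\mathcal I^{-1/2}$.

(ii) Suppose $K\le m/2$ and all $\mathcal I_k$ lie within a fixed factor of some $\mathcal I_0$. The rate is $\mathcal I_0^{-1/2}(m^{-1/2}+b/m)$.

(iii) More generally, suppose $\mathcal A_b(K)$ is at least a fixed fraction of $\mathcal A_b(\lfloor b/2\rfloor)$. The rate is $1/\mathcal A_b(K)$.

*Proof.* Combine Theorems 2 and 3. In case (ii), both values of (2) have order $\sqrt{\mathcal I_0}\min(\sqrt m,m/b)$. $\square$

Log-concavity is used only to identify the sharp information. The procedure also adapts to unknown scales under heavy tails.

**Corollary 2 (Heavy tails).** Replace Assumption 2 by the following condition. The errors are independent, identically distributed within sites, and satisfy $\mathbb E|\varepsilon_{ki}-a_k|^\gamma\le\sigma_k^\gamma$ for some $\gamma\in(0,1]$ and unknown $a_k$ and $\sigma_k>0$. Then Theorem 2 holds with $\mathcal I_k=n_k/\sigma_k^2$, with $\delta^{-2/\gamma}$ in place of $\delta^{-2}$, and with constants that also depend on $\gamma$.

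This includes Cauchy and Student errors. The proof is in Appendix C.

## 5 Conclusion and discussion

With log-concave errors and information that is not concentrated on a few sites, ignorance of the error shapes costs only a constant factor. The real cost comes from the site-specific locations and scales, which truncate the Fisher information at the quantiles $1/n_k$ and $1-1/n_k$. Four observations per site are enough to use the remaining information, and three are not.

Several restrictions remain. The dimension is fixed, so the sparse high-dimensional setting of Wu and Shi (2026) is not covered. Nor are errors that depend on the covariates, which their quantile model allows. The constants are not sharp, and the tolerated Byzantine fraction is a small constant depending on $p$ and $M$. The upper bound discards $O(b+L)$ sites, whereas the lower bound discards $\lfloor b/2\rfloor$, so they can differ when those sites dominate. The tuning constants come from the proof and have not been studied numerically.

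## Appendix A. Window calculations

We treat lower windows; upper windows follow by reflection. Put

$$
\pi_i^\pm=\Lambda(t_\pm-z_i),\qquad
\bar\pi_i=\int_0^1\Lambda(t_-+us_w-z_i)\,du,\qquad
\omega_j^\pm=\frac{\Lambda'(t_\pm-z_j)}{\sum_i\Lambda'(t_\pm-z_i)}.
$$

The vectors $\pi^\pm$ and $\bar\pi$ have entries in $[0,1]$ and sums at most $4\ell$. Each $\omega^\pm$ is a probability vector, and implicit differentiation gives $\partial_jt_\pm=\omega_j^\pm$. The functions $\log\Lambda$ and $\log\Lambda'$ are $1$-Lipschitz.

**Widths.** The Lipschitz property gives $15\ell/4\le e^{s_w}\ell/4$, so $s_w\ge\log15>1$. Hence

$$
\mu:=\max_ws_w^{-1}\le\min(1,\sqrt H).
$$

Since $4\Lambda(3)>15/4$, we have $t_+\le z_{(4\ell)}+3$. If at least $\ell/8$ coordinates are at most $t_-+5$, it follows that $s_w\le D_w+8$.

Otherwise the coordinates above $t_-+5$ contribute more than $\ell/8$ to $\sum_i\pi_i^-$. Raising $t_-$ by $5$ multiplies each such contribution by at least $e^5/2$. The sum then exceeds $15\ell/4$, so $s_w\le5$. This proves the last claim of Lemma 1.

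**Norms.** We have $\psi^w=-\bar\pi/s_w$. Two lower windows of levels $\ell\le\ell'$ have $\langle\bar\pi,\bar\pi'\rangle\le4\ell=4\sqrt{\ell\ell'}\sqrt{\ell/\ell'}$. The levels are dyadic, so the last factor is summable in either level. It follows that

$$
\|\psi\|^2\le CH. \tag{4}
$$

We also have

$$
\sum_w\frac{\sqrt{\ell_w}}{s_w^2}\le C\sqrt H. \tag{5}
$$

For $H\le1$, the left side is at most $H$. For $H>1$, the levels $\ell_w\le H$ contribute at most $C\sqrt H$ because $s_w>1$. The other levels contribute at most $H/\sqrt H$.

**Derivatives.** Direct differentiation gives

$$
s_w^2\,\partial_j\psi_i^w=(\pi_i^+-\pi_i^-)\mathbf 1_{i=j}+(2\bar\pi_i-\pi_i^+)\omega_j^+-(2\bar\pi_i-\pi_i^-)\omega_j^-. \tag{6}
$$

The trace of the right side is at least $7\ell/2-1-2\ge\ell/2$. The sum of the absolute values of its entries is at most $C\ell$. Therefore

$$
\sum_i\partial_i\psi_i\ge H/2,\qquad \sum_{i,j}|\partial_j\psi_i|\le CH. \tag{7}
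$$

Next, $\nabla s_w=\omega^+-\omega^-$ and $\nabla H=-2\sum_w\ell_ws_w^{-3}\nabla s_w$, so $\|\nabla H\|_1\le4\mu H$. As a function of $H$, the weight $g$ satisfies $-g/H\le g'\le0$ and $|g''|\le Cg/H^2$.

For fixed window endpoints, $\psi_i$ is a nondecreasing function of $z_i$, and it is the same function for all $i$. By log-concavity of $\Lambda'$, the ratio $\omega_i^+/\omega_i^-$ is also nondecreasing in $z_i$. Thus $\psi^{\mathsf T}\nabla s_w\ge0$ for every window, and

$$
0\le g'\,\psi^{\mathsf T}\nabla H\le Cg\mu\sqrt H\le CgH.
$$

Since $\sum_i\partial_i\phi_i=g\sum_i\partial_i\psi_i+g'\psi^{\mathsf T}\nabla H$, this bound, (4) and (7) prove Lemma 1. $\square$

**Two further facts.** By (4)–(6), the Jacobian of $\phi$ has the form

$$
\nabla\phi=\operatorname{diag}(d)+\sum_\alpha y_\alpha\omega_\alpha^{\mathsf T},\qquad
\|d\|+\sum_\alpha\|y_\alpha\|\le Cg\sqrt H, \tag{8}
$$

where the $\omega_\alpha$ are probability vectors. Its rows sum to zero, because $\phi$ is invariant under a common shift of all coordinates.

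Now move $z$ by at most $\epsilon\le1/4$ in sup norm. Each $t_\pm$ moves by at most $\epsilon$. Hence each of $s_w$, $\pi_i^\pm$, $\bar\pi_i$ and $\omega_j^\pm$ changes by a factor $1+O(\epsilon)$. It follows that:

- $H$ changes by a factor $1+O(\epsilon\mu)$;
- $\nabla H$ changes by at most $C\epsilon\mu H$ in $\ell_1$ norm;
- by (6), the entries of $\nabla\psi$ change by a total of at most $C\epsilon H$.

We call these the *stability bounds*.

## Appendix B. Proof of Lemma 2

Fix $t$ and $\lambda$, and write $h=h_t$, $R=R_t$ and $v=\theta_t-\beta^*$. Evaluate $H_k,g_k,\mu_k,\phi_k$ at the vector $(\varepsilon_{ki}/h)_{i\le N_k}$. These quantities are nonrandom given the errors. Define

$$
G_k=g_kH_k,\qquad G=\sum_{k\in\mathcal H}G_k,
$$

$$
T_k=\sum_i(x_{ki}-x_{ki}')\phi_{ki},\qquad
A_k=\sum_{i,j}\partial_j\phi_{ki}\,(x_{ki}-x_{ki}')x_{kj}^{\mathsf T}.
$$

Until the tuning constants are chosen, $c$ and $C$ do not depend on them. We take $\tau\ge1$, $C_0\ge2$ and $\epsilon$ small.

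**Expansion.** If $\|v\|\le R$, the scaled residuals differ from the scaled errors by at most $\epsilon$ in sup norm. Expand $\widehat S_k$ and $g_\lambda(\widehat H_k)$ separately, using the stability bounds. Their first-order terms are $O(\epsilon H_k)$ and $O(\epsilon\mu_kg_k)$. Their remainders are $O(\epsilon^2H_k)$ and $O(\epsilon^2\mu_kg_k)$. With $Z_k=G_k+\mu_k\|T_k\|$, multiplication gives

$$
g_\lambda(\widehat H_k)\widehat S_k=T_k+\Delta_k,\qquad
\|\Delta_k\|\le C\epsilon Z_k,\qquad
\|\Delta_k+A_kv/h\|\le C\epsilon^2Z_k.
$$

Recall that $G_k\le\lambda$ and $\mu_k\le1$. If $\|T_k\|\le\tau\lambda/2$, then neither $T_k$ nor $T_k+\Delta_k$ is clipped. Otherwise we use that $\chi$ is $1$-Lipschitz. With $O_k=Z_k\mathbf 1\{\|T_k\|>\tau\lambda/2\}$,

$$
\big\|\chi\{g_\lambda(\widehat H_k)\widehat S_k\}-\chi(T_k)+A_kv/h\big\|\le C\epsilon^2Z_k+C\epsilon O_k. \tag{9}
$$

None of $T_k,A_k,Z_k,O_k$ depends on $v$.

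**Means.** By Hoeffding's inequality and Lemma 1, $\|T_k\|$ has sub-Gaussian norm at most

$$
Cg_k\sqrt{H_k}\le C\min(\lambda,\sqrt{G_k}).
$$

When $n_k<8$, this is also a deterministic bound. For large $\tau$ we then have $\chi(T_k)=T_k$, which has mean zero. When $n_k\ge8$, the vector $T_k$ is symmetric. In both cases $\mathbb E\chi(T_k)=0$.

Since $\mu_k\le\sqrt{H_k}$, we have $\mathbb EZ_k^2\le CG_k^2$. Cauchy–Schwarz then gives $\mathbb EO_k\le Ce^{-c\tau^2}G_k$.

The mean of $(x_{ki}-x_{ki}')x_{kj}^{\mathsf T}$ is either $\Sigma_k\mathbf 1_{i=j}$ or $\Sigma_k(\mathbf 1_{i=j}-1/4)$. The rows of $\nabla\phi_k$ sum to zero, so in both cases

$$
\mathbb EA_k=\Sigma_k\sum_i\partial_i\phi_{ki}.
$$

By Lemma 1, the matrix $\bar A=\sum_{k\in\mathcal H}\mathbb EA_k$ is symmetric with eigenvalues in $[cG,CG]$.

**Fluctuations.** After centering, each of $\chi(T_k)$, $Z_k$, $O_k$ and $A_k$ has entries with sub-Gaussian norm at most $C\sqrt{G_k}$. For the first two, this follows from the bound on $T_k$. For the third, note that $O_k\le3\|T_k\|$.

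For $A_k$, use (8). Hoeffding's inequality handles the diagonal part. Each rank-one part has norm at most $M\|\sum_iy_{\alpha i}(x_{ki}-x_{ki}')\|$, whose sub-Gaussian norm is at most $C\|y_\alpha\|$. When $n_k<8$, both bounds are deterministic.

Sites are independent given the errors. Hence, outside an event of probability $Ce^{-c\epsilon^4G}$, each of the four centered sums over $\mathcal H$ has norm at most $\epsilon^2G$. By (9), for all $\|v\|\le R$,

$$
\Big\|\sum_{k\in\mathcal H}\chi\{g_\lambda(\widehat H_k)\widehat S_k\}+\bar Av/h\Big\|\le C\epsilon(\epsilon+e^{-c\tau^2})G. \tag{10}
$$

**Contraction.** Suppose the server selects this $\lambda$ and (10) holds. By stability, the honest part of $\widehat G_\lambda$ lies in $[G/2,2G]$. If $b\ge1$, the Byzantine part is at most $\lambda b\le\widehat G_\lambda/C_0$. Thus

$$
G/2\le\widehat G_\lambda\le4G,
$$

and the eigenvalues of $\bar A/\widehat G_\lambda$ lie in a fixed interval $[c_*,C_*]$. The clipped Byzantine vectors have total norm at most $\tau\widehat G_\lambda/C_0$. Since $h=MR/\epsilon$, the step before projection is

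$$
-\eta\bar Av/\widehat G_\lambda+\eta\zeta,\qquad
\|\zeta\|\le C\{\epsilon+e^{-c\tau^2}+\tau/(\epsilon C_0)\}R.
$$

Choose $\tau$ large, then $\epsilon$ small, and then $C_0$ large, so that $\|\zeta\|\le c_*R/2$ and $h\ge R$. Put $\eta=1/(2C_*)$ and $\varrho=1-\eta c_*/2$. The step has length at most $R$, so the final projection does not alter it. The new error is at most $\varrho R$.

**The selected $\lambda$.** Lemma 1 and $h\ge R$ give $H_k\ge V_k(R)/81$. The function $\Psi_\lambda$ is nondecreasing and concave, and it vanishes at zero. Hence $G_k\ge c\Psi_\lambda\{V_k(R)\}$. If $b=0$, then $G\ge cC_2u$ and the proof is complete.

If $b\ge1$, let $\lambda_*$ be the grid value in $(u/(2b),u/b]$. Since $\Psi_\lambda/\lambda$ is nonincreasing in $\lambda$, the hypothesis gives $\widehat G_{\lambda_*}\ge cC_2\lambda_*b$. For large $C_2$, the server therefore selects some $\lambda\ge\lambda_*$.

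Any selected value satisfies $G\ge C_0\lambda b/4$. Take a union bound for (10) over the nonrandom grid values with these two properties. The failure probability is at most

$$
\sum_{i:\,2^i>u/2}Ce^{-c2^i}\le Ce^{-cu}.\qquad\square
$$

## Appendix C. Proofs of Theorem 2 and Corollary 2

For a log-concave density, put $Q=F^{-1}$ and $J=f\circ Q$. Then $Q'=1/J$, and $J'=(\log f)'\circ Q$ is nonincreasing. Thus $J$ is concave and nonnegative, which gives

$$
\frac{J(u)}u\ \text{is nonincreasing},\qquad
\frac{J(u)}{1-u}\ \text{is nondecreasing},\qquad
|J'(u)|\le\frac{J(u)}{\min(u,1-u)}. \tag{11}
$$

For a lower window of level $\ell$, put $u=\ell/N$ and $d_w=u/J(u)$. For an upper window, use $J(1-u)$ in place of $J(u)$. Define

$$
\bar V(\rho)=\sum_w\ell_w\min(1,\rho^2/d_w^2).
$$

**Lemma 3 (Log-concave spacings).** For a site of size $n\ge4$ and every $\rho>0$,

$$
\mathbb ED_w\le Cd_w,\qquad
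\bar V(\rho)\ge c\min\{\rho^2\mathcal I_n(f),\ \rho\,\mathcal I_n(f)^{1/2},\ n\}.
$$

*Proof.* Write the errors as $Q(U_i)$ with $U_i$ uniform, and put $j=\lceil\ell/8\rceil$. Integrating $Q'=1/J$ and using (11) gives, for a lower window,

$$
D_w\le d_w\Big\{\log_+\frac{u}{U_{(j)}}+\frac1u\log\frac1{1-U_{(4\ell)}}\Big\}.
$$

We have $\mathbb E\log(1/U_{(j)})=\sum_{i=j}^Ni^{-1}\le1+\log(N/j)$. Also $\log_+(u/U)\le\log(u/U)+U/u$. The first term in braces therefore has bounded mean. The second has mean $u^{-1}\sum_{i=0}^{4\ell-1}(N-i)^{-1}$. This is bounded because either $4\ell\le N/2$ or $N<8$.

The values $\ell/N$ form a dyadic grid from $1/N\le3/n$ to a point in $(1/16,1/4]$. Compare the integrand in (1) with its values on this grid and its reflection. By (11),

$$
\mathcal I_n(f)\le C\sum_w\ell_w/d_w^2.
$$

Keep the tail that contributes at least half of this sum, and index its windows by $\ell$. By (11), $d_\ell$ is nondecreasing, and $d_\ell/\ell\ge\frac34d_{\ell'}/\ell'$ whenever $\ell\le\ell'$.

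If all $d_\ell>\rho$, then $\bar V\ge c\rho^2\mathcal I_n$. If all $d_\ell\le\rho$, then $\bar V\ge cn$. Otherwise let $\ell_*$ be the largest level with $d_{\ell_*}\le\rho$. Then $\bar V\ge\ell_*$, and $d_\ell\ge3\ell\rho/(8\ell_*)$ for $\ell\le\ell_*$. Therefore

$$
c\rho^2\mathcal I_n\le\sum_\ell\ell\rho^2/d_\ell^2\le\bar V+C\ell_*^2\le\bar V+C\bar V^2.\qquad\square
$$

**Proof of Theorem 2.** Write $\mathcal A=\mathcal A_b(K)$ and assume $\mathcal A>0$. Put $K_*=K$ in the general case, and $K_*=\min_kn_k$ in the case $K=0$.

*Step 1: a population bound.* We claim that, for $\rho\mathcal A\ge1$ and $1\le u\le c\min(\rho\mathcal A,K_*)$,

$$
\sum_{k\in\mathcal H}\Psi_{u/b}\{\bar V_k(\rho)\}\ge2C_2u. \tag{12}
$$

In the case $K=0$, this follows from Lemma 3 and the subadditivity of $x\mapsto\min(x,\sqrt x,K_*)$.

In the general case, put $a_k=\rho\sqrt{\mathcal I_k}$ and $\lambda=u/b$. By Lemma 3, $\bar V_k(\rho)\ge c\min(a_k^2,1)$. Suppose first that at least $K-b$ honest sites have $a_k\ge1$. Then the left side of (12) is at least $c(K-b)\min(1,u/b)$. This suffices when $C_1$ is large and $u/K$ is small.

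Otherwise, all honest sites except the $K-b$ most informative ones have $a_k<1$. In sorted order, their informations dominate $\mathcal I_{(K+1)},\mathcal I_{(K+2)},\dots$. There are weights on these sites such that

$$
0\le w_k\le1/b,\qquad \sum_kw_k^2\le1,\qquad \sum_kw_k\sqrt{\mathcal I_k}\ge\mathcal A/2.
$$

To construct them, call the two terms of (2) $A'$ and $A''$. If $A'\ge A''$, put weight $1/b$ on the indices of the first sum. If $A'<A''$, put weight $\mathcal I_{(k)}^{1/2}/A''$ on the indices of the second sum; for $b\ge1$ these satisfy $\mathcal I_{(k)}^{1/2}\le A'/b$. Transfer the weights to the honest sites in sorted order.

For $0\le y\le\lambda$, we have $\min(a^2,\lambda a)\ge ya-y^2/4$. Apply this with $y=\sqrt u\,w_k$. The left side of (12) is then at least $c(\sqrt u\,\rho\mathcal A/2-u/4)$, which proves the claim.

*Step 2: realized spacings.* For $A\ge1$, let $q_k\in[0,1]$ be the fraction of $\bar V_k(\rho)$ contributed by windows with $D_{kw}\le Ad_{kw}$. Then $V_k(A\rho)\ge q_k\bar V_k(\rho)$. Lemma 3 and Markov's inequality give $\mathbb E(1-q_k)\le C/A$.

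By concavity, $\Psi_\lambda(qx)\ge q\Psi_\lambda(x)$. A second use of Markov's inequality shows that, with probability at least $1-C/A$,

$$
\sum_{k\in\mathcal H}\Psi_\lambda\{V_k(A\rho)\}\ge\tfrac12\sum_{k\in\mathcal H}\Psi_\lambda\{\bar V_k(\rho)\}. \tag{13}
$$

*Step 3: summing over scales.* Let $A_0$ be a large multiple of $1/\delta$, and put $r=A_0^2/\mathcal A$. For each $j\ge0$, apply (12) and (13) with $A=A_02^j$ and $\rho=A_02^j/\mathcal A$. With probability at least $1-C/A_0$,

$$
\mathcal E(4^jr)\ge c\min(A_02^j,K_*)\qquad\text{for all }j\ge0.
$$

Note that $\mathcal A\le2\sqrt{\mathcal I}$. If $r\le B$, the conditional failure probability in Theorem 1 is therefore at most

$$
C\sum_{j\ge0}e^{-cA_02^j}+C\log(e+B\sqrt{\mathcal I})\,e^{-cK_*}.
$$

Since $K_*\ge C_1L$, the total failure probability is at most $\delta$. The stated number of rounds ensures $R_t\le r$. If $r>B$, every iterate has error at most $CB\le Cr$. $\square$

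**Proof of Corollary 2.** Keep only the lower window of the largest level, for which $\ell>N/16$, and set $d_w=\sigma_k$. Then $\bar V_k(\rho)\ge c\min(\rho^2n_k/\sigma_k^2,n_k)$, which is all that Step 1 needs.

If $D_w>2A\sigma_k$, at least $N/128$ errors lie farther than $A\sigma_k$ from $a_k$. By Markov's inequality, this has probability at most $128A^{-\gamma}$. Steps 2 and 3 now apply with $CA^{-\gamma}$ in place of $C/A$, and with $A_0$ a large multiple of $\delta^{-1/\gamma}$. $\square$

## Appendix D. Proof of Theorem 3

The Fisher information of $f$ may be infinite, because of the two extreme observations. The next lemma uses the unknown location and scale to control those two terms.

**Lemma 4 (Location–scale mixtures).** Let $f$ be log-concave and $n\ge4$. There is a prior on $(a,\sigma)\in\mathbb R\times[1,2]$ with the following property. If the errors are $a+\sigma\xi_i$ with independent $\xi_i\sim f$, the mixed site laws under slopes that differ by $v$ satisfy

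$$
\mathsf h^2\le C\|v\|^2\mathcal I_n(f).
$$

*Proof.* By equivariance, assume that the median is $0$ and $J(1/2)=1$. Then (11) gives $2\min(u,1-u)\le J(u)\le2$. Hence $\sup f\le2$, $\mathbb E|\xi_1|^{10}\le C$ and $\mathcal I_n(f)\ge8$.

*Smoothing.* We may replace $f$ by its convolution with a Gaussian density of small variance. This preserves log-concavity and the density and moment bounds. It does not increase $J$: if $Z$ is the added noise, Jensen's inequality gives

$$
\mathbb Ef(t-Z)\le\mathbb EJ\{F(t-Z)\}\le J\{\mathbb EF(t-Z)\},
$$

where $J$ is extended to $[0,1]$ by continuity. This is the dispersive property of log-concave laws (Lewis and Thompson, 1981). The Hellinger bound passes to the limit as the variance tends to zero. By (3), it therefore suffices to prove $\mathcal J(q)\le C\{\mathcal I_n(f)+1\}$ for smooth positive $f$. Here $q$ is the mixed density of the error vector $e$.

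*Two identities.* Give $a$ and $\sigma$ independent squared-cosine densities $\pi_1$ on $[-1,1]$ and $\pi_2$ on $[1,2]$. Their logarithmic derivatives $\lambda_1(a)$ and $\lambda_2(\sigma)$ have bounded second moments. The joint density is

$$
j(a,\sigma,e)=\pi_1(a)\pi_2(\sigma)\sigma^{-n}\prod_if\{(e_i-a)/\sigma\}.
$$

Put $u_i=\sigma^{-1}(f'/f)(\xi_i)$. Then $\bar u_i:=\partial_i\log q=\mathbb E(u_i\mid e)$.

Integrating $\partial_aj$ gives $\sum_i\bar u_i=\mathbb E(\lambda_1\mid e)$. This bounds the second part of $\mathcal J(q)$ by a constant.

For fixed $e$, next integrate $\partial_a\{(a-e_{(n)})j\}+\partial_\sigma(\sigma j)$. This gives

$$
\mathbb E\Big\{\sum_iu_i(e_i-e_{(n)})+n-2-\Pi\ \Big|\ e\Big\}=0,\qquad
\Pi=\sigma\lambda_2-\sigma\xi_{(n)}\lambda_1.
$$

Let $W=e_{(n)}-e_{(1)}$ and $w_i=(e_{(n)}-e_i)/W$. Call the $n-2$ non-extreme observations *interior*. Solving for the score of the smallest observation yields

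$$
\bar u_{(1)}=\mathbb E\Big\{\sum_{i\text{ interior}}(W^{-1}-u_iw_i)-\Pi/W\ \Big|\ e\Big\}. \tag{14}
$$

*Interior observations.* By (11), $J(u)\le\frac43J(1/n)$ on $(0,1/n]$ and $J(u)\ge J(1/n)/2$ on $[1/n,2/n]$. The latter bound gives $n^2J(1/n)^2\le C\mathcal I_n$. Since $J$ is unimodal, (11) also gives

$$
\int_0^{1/n}uJ'(u)^2\,du\le\int_0^{1/n}J|J'|\le\sup_{u\le1/n}J(u)^2.
$$

The reflected bounds hold near $1$. An observation at quantile $u$ is interior with probability at most $\min\{1,nu,n(1-u)\}$. Consequently,

$$
\mathbb E\sum_{i\text{ interior}}u_i^2\le n\int_0^1J'(u)^2\min\{1,nu,n(1-u)\}\,du\le C\mathcal I_n. \tag{15}
$$

The ranks are functions of $e$, so Jensen's inequality gives the same bound for the interior $\bar u_i$.

*Extreme observations.* Put $U_i=F(\xi_i)$ and $\Delta=U_{(n)}-U_{(1)}$. Condition on $a$, $\sigma$ and the two extreme observations. The interior $\xi_i$ are then independent with density $f/\Delta$ on $(\xi_{(1)},\xi_{(n)})$.

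As a function of $\xi_i$, each summand in (14) equals $-(wf)'/(\sigma f)$, where $w$ decreases linearly from $1$ to $0$. Its conditional mean is thus $J(U_{(1)})/(\sigma\Delta)$. Its conditional variance is at most the conditional mean of $u_i^2$. By (15), the sum in (14) has second moment at most

$$
C\mathcal I_n+n^2\,\mathbb E\{J(U_{(1)})^2\Delta^{-2}\}.
$$

By (11), $J(U_{(1)})\le2J(1/n)(1+nU_{(1)})$. The vector $(U_{(1)},\Delta,1-U_{(n)})$ is Dirichlet with parameters $(1,n-1,1)$, so

$$
\mathbb E\Delta^{-2}=\frac{n(n-1)}{(n-2)(n-3)},\qquad
\mathbb E(U_{(1)}^2\Delta^{-2})=\frac2{(n-2)(n-3)}.
$$

For $n\ge4$, the second moment of the sum is therefore at most $C\mathcal I_n$.

Finally, $W\ge\sigma\Delta/2$ and $|\xi_{(n)}|\le W/\sigma+|\xi_1|$. The prior is independent of the $\xi_i$, so

$$
\mathbb E(\Pi/W)^2\le C\,\mathbb E\{(1+\xi_1^2)\Delta^{-2}\}\le C.
$$

The last step uses Hölder's inequality with $\mathbb E|\xi_1|^{10}\le C$ and $\mathbb E\Delta^{-5/2}\le C$, which holds for $n\ge4$.

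Hence $\mathbb E\bar u_{(1)}^2\le C(\mathcal I_n+1)$. Reflection gives the same bound for the largest observation. Together with (15), this bounds $\mathcal J(q)$. $\square$

**Proof of Theorem 3.** Take the slopes $0$ and $(r,0,\dots,0)^{\mathsf T}$, and use the priors of Lemma 4 independently across sites. Let $P_k^0$ and $P_k^1$ be the mixed site laws. Their Hellinger distance, and hence their total variation distance $d_k$, is at most $Cr\sqrt{\mathcal I_k}$.

Write $\mathcal A=\mathcal A_b(\lfloor b/2\rfloor)$ and order the sites by information. Every Byzantine site follows the protocol using a fabricated data set.

The first $\lfloor b/2\rfloor$ sites are Byzantine and use the same fixed data under both slopes.

Each of the next $b^2$ sites is independently Byzantine with probability $d_k/(1+d_k)$. Under slope $i\in\{0,1\}$, it then draws its data from $(P_k^{1-i}-P_k^i)_+/d_k$. This is the usual contamination coupling (Chen, Gao and Ren, 2018). It makes the law of the reported data the same under both slopes. The expected number of these Byzantine sites is at most $Crb\mathcal A$. For small $c$ in the definition of $r$, the total exceeds $b$ with probability at most $0.1$.

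The remaining sites are honest. Their squared Hellinger distances sum to at most $Cr^2\mathcal A^2$. For small $c$, the two laws of all reported data are therefore within total variation $0.1$.

Under one of the two slopes, the error is at least $r/2$ with probability at least $0.45$. Removing the event that more than $b$ sites are Byzantine leaves probability above $1/3$. Averaging over the shifts, scale factors and Byzantine sets gives a fixed admissible configuration. $\square$
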